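# The Sequences on which Solomonoff Induction Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of Solomonoff's prior $M$ converges to any computable measure $\mu$ with probability 1, but not on all Martin-Löf random sequences. We determine exactly on which random sequences it converges. They are the *steady* ones: every recursively enumerable event that occurs infinitely often along the sequence must have conditional probability tending to 1 of occurring again. In particular, convergence on an individual random sequence does not depend on the universal Turing machine. We also show that convergence in difference, convergence in ratio, and convergence of the likelihood ratio $M/\mu$ are equivalent on every random sequence. Convergence fails on all coin-flip random sequences that compute the halting problem. Conversely, the total error can grow linearly only on random sequences that compute it. Finally, normalizing $M$ destroys the invariance: on some random sequence the normalized predictor converges for one universal machine and fails for another.

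**Keywords.** Sequence prediction; Solomonoff induction; universal mixture; Martin-Löf randomness; enumerable supermartingales; invariance theorem.

## 1 Introduction

Solomonoff [Sol64, Sol78] proposed to predict a sequence $\omega$ by the posterior $M(a|\omega_{<n})$, where $M$ is the output distribution of a universal monotone Turing machine run on coin flips. Suppose $\omega$ is sampled from a computable measure $\mu$. Solomonoff showed that the difference between the posteriors of $M$ and $\mu$ tends to 0 with probability 1. Gács showed that their ratio on the observed symbols tends to 1 with probability 1 [LV97].

Neither theorem says on *which* sequences induction succeeds. The natural guess was that Martin-Löf (M.L.) randomness suffices [Hut03]. Hutter and Muchnik [HM04, HM07] refuted this for a particular $M$. Lattimore and Hutter [LH15] refuted it for every universal mixture, and also for its normalization. Other predictors do converge on all random sequences [HM04, Mil20].

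For $M$ itself, these results show that exceptional random sequences exist, but do not identify them. They also leave open whether the exceptions are a property of the data or of the machine. Two Solomonoff priors agree only up to a constant factor, which is far too coarse to control posteriors, and their predictions need not merge on every sequence (see [Ste26]). Hutter and Muchnik close their paper with a discussion of such machine dependence.

Our main result answers both questions. Call $\omega$ *steady* if, for every recursively enumerable set $H$ that contains infinitely many prefixes of $\omega$, the $\mu$-probability of a further visit to $H$, given $\omega_{1:n}$, tends to 1. This condition mentions neither machines nor semimeasures. We prove that, for every Solomonoff prior $M$ and every computable $\mu$,
$$
\omega\text{ is M.L.-random and $M$ converges to $\mu$ on }\omega
\quad\Longleftrightarrow\quad \omega\text{ is steady}.
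$$
Convergence may be understood here in Solomonoff's sense, in Gács' sense, or as convergence of $M(\omega_{1:n})/\mu(\omega_{1:n})$.

The difficulty is that the errors of different components of the mixture $M$ might cancel. We rule this out with a component that is defined, by the recursion theorem, in terms of all the others. The concern is a real one: for the normalized predictor we show that such cancellation does occur, and makes convergence machine dependent.

The closest earlier characterization concerns martingales. Andrews, Cai, Diamondstone, Lempp and Miller showed that all enumerable martingales converge along a binary sequence iff the sequence is density random (see [MNZ16]). Their argument uses the fact that the increase of a martingale between two stages of its enumeration is again a martingale. The corresponding fact fails for supermartingales such as $M/\mu$. We use their theorem only to derive a consequence of ours.

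Section 2 fixes notation. Section 3 proves two lemmas on mixtures. Section 4 contains the characterization. Section 5 relates non-convergence to the halting problem. Section 6 treats the normalized predictor, and Section 7 concludes.

## 2 Notation & Solomonoff Priors $M$

**Strings.** The alphabet $\mathcal X$ is finite, $x,y,z\in\mathcal X^*$ are strings, $\epsilon$ is the empty string, and $\ell(x)$ is the length of $x$. We write $y\sqsubseteq x$ for prefixes and $y\sqsubset x$ for proper prefixes. For an infinite sequence $\omega$ let $\omega_{1:n}=\omega_1\ldots\omega_n$ and $\omega_{<n}=\omega_{1:n-1}$. The cylinder $\Gamma_x$ consists of the sequences that start with $x$.

**Computability.** A real function $f$ is *enumerable* if it is the limit of a non-decreasing computable sequence $f^s$ of rational functions. "Recursively enumerable" is abbreviated r.e., and $\emptyset'\subseteq\{1,2,\ldots\}$ is the halting problem. For standard facts we refer to [LV97, DH10].

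**Semimeasures.** A semimeasure is a function $\nu:\mathcal X^*\to[0,1]$ whose *gap*
$$
\Delta_\nu(x):=\nu(x)-\sum_{a}\nu(xa)
$$
is non-negative. It is a measure if $\nu(\epsilon)=1$ and $\Delta_\nu\equiv0$. Its posterior is $\nu(a|x):=\nu(xa)/\nu(x)$. The approximations $\nu^s$ of an enumerable semimeasure can be chosen to be semimeasures. An enumerable semimeasure is *universal* if it dominates every enumerable semimeasure up to a constant factor. The uniform measure on binary sequences is $\lambda(x)=2^{-\ell(x)}$.

**Definition 1 (Solomonoff priors).** A Solomonoff prior is a mixture $M=\sum_iw_i\nu_i$. Here $\nu_1,\nu_2,\ldots$ is a uniformly enumerable list of semimeasures that contains all enumerable semimeasures, and the weights $w_i>0$ are uniformly enumerable with $\sum_iw_i\le1$.

The output distribution of a universal monotone machine, which simulates each monotone machine after reading its code, has this form. For binary alphabet, Wood, Sunehag and Hutter [WSH11, Thm. 14] show that the two constructions give exactly the same class of functions. Both statements disregard the value at $\epsilon$, which plays no role in limits.

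Every Solomonoff prior is universal. It also has a stronger, additive property:
$$
M-w\nu\text{ is an enumerable semimeasure}\tag{1}
$$
for every enumerable semimeasure $\nu$ and all sufficiently small rational $w>0$.

**Definition 2 (Random sequences).** Let $\mu$ be a computable measure. A sequence $\omega$ is $\mu$-random if it lies in no set $\bigcap_kU_k$, where the $U_k$ are uniformly effectively open and $\mu(U_k)\le2^{-k}$. Equivalently [Lev73], $M(\omega_{1:n})/\mu(\omega_{1:n})$ is bounded.

Thus, along a random sequence, $M/\mu$ stays between two positive constants.

**Supermartingales.** Given a computable measure $\mu$, let $S$ be the r.e. set $\{x:\mu(x)>0\}$. It contains all prefixes of $\mu$-random sequences. A function $f:S\to[0,\infty)$ is a supermartingale if
$$
\mathbf E_xf:=\sum_{a:\,xa\in S}\mu(a|x)f(xa)\;\le\; f(x).
$$
If $\nu$ is an enumerable semimeasure, then $\nu/\mu$ is an enumerable supermartingale. Conversely, if $f$ is an enumerable supermartingale with $f(\epsilon)\le1$, then $\mu f$, extended by 0 outside $S$, is an enumerable semimeasure. By Ville's inequality, the probability given $x$ that $f$ ever exceeds $q$ is at most $f(x)/q$. We write
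$$
m:=M/\mu .
$$

## 3 Gaps and Fixed Points

The gap $\Delta_M(x)$ is the probability that the machine prints $x$ and nothing more. By (1), $M$ inherits a fixed fraction of the gap of every enumerable semimeasure, an observation already used in [WSH11, LH15]. Applying it to a geometric mean, a device of Vovk [Vov87] that is also used in [HM04], gives a bound on the Hellinger distance
$$
h(\nu,\mu|x):=\sum_a\Big(\sqrt{\nu(a|x)}-\sqrt{\mu(a|x)}\Big)^2 .
$$

**Lemma 3 (The gap bounds the error).** Let $M$ be a Solomonoff prior, $M'$ a universal semimeasure, and $\mu$ a computable measure. There is a constant $c$ such that
$$
h(M',\mu|x)\le c\,\Delta_M(x)/\mu(x)\qquad\text{for all }x\in S.
$$

**Proof.** By Cauchy–Schwarz, $\nu:=\sqrt{M'\mu}$ is a semimeasure, and it is enumerable. Choose $v,w>0$ with $M'\ge v\mu$ and $\Delta_M\ge w\Delta_\nu$. Expanding the square gives $h(M',\mu|x)\le2-2\sum_a\sqrt{M'(a|x)\mu(a|x)}$. Hence
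$$
\Delta_\nu(x)=\nu(x)\Big(1-\sum_a\sqrt{M'(a|x)\mu(a|x)}\Big)\ge\tfrac12\sqrt v\,\mu(x)\,h(M',\mu|x).\qquad\Box
$$

The second lemma provides a component of $M$ that can react to all the rest of $M$.

**Lemma 4 (Fixed point decomposition).** Let $M$ be a Solomonoff prior and $\delta>0$. Let $\Phi$ map enumerable semimeasures to enumerable semimeasures, in such a way that a program for $\Phi(N)$ can be computed from any program for $N$. Then there are an enumerable semimeasure $N$ and a rational $0<w<\delta$ with
$$
M=N+w\,\Phi(N).
$$

**Proof.** Let $\rho_1,\rho_2,\ldots$ be the standard enumeration of the enumerable semimeasures. In it, $\rho_i$ equals the function enumerated by program $i$ whenever that function is a semimeasure. Put $\rho:=\sum_i2^{-i}\rho_i$. By (1) there is a rational $0<v<\delta$ such that $M-v\rho$ is an enumerable semimeasure. Then
$$
N_i:=M-v2^{-i}\rho_i=(M-v\rho)+v\sum_{j\ne i}2^{-j}\rho_j
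$$
is an enumerable semimeasure, uniformly in $i$. By the recursion theorem, some program $i$ enumerates $\Phi(N_i)$. For this $i$ we have $\rho_i=\Phi(N_i)$. Take $N=N_i$ and $w=v2^{-i}$. $\Box$

## 4 Convergence on Steady Sequences

For a set $H$ of strings and $x\in S$, define the *return probability*
$$
R_H(x):=\mu\big(\{\omega:\omega_{1:n}\in H\text{ for some }n>\ell(x)\}\;\big|\;\Gamma_x\big).
$$

**Definition 5 (Steady sequences).** A sequence $\omega$ is $\mu$-steady if all its prefixes lie in $S$, and every r.e. set $H$ satisfies
$$
\omega_{1:n}\in H\text{ for infinitely many }n\quad\Longrightarrow\quad R_H(\omega_{1:n})\to1 .
$$

By Lévy's zero-one law, $\mu$-almost all sequences are steady.

**Theorem 6 (Characterization of convergence).** Let $M$ be a Solomonoff prior and $\mu$ a computable measure. Every $\mu$-steady sequence is $\mu$-random. For a $\mu$-random sequence $\omega$ the following are equivalent:

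- (a) $\omega$ is $\mu$-steady.
- (b) $M(a|\omega_{<n})-\mu(a|\omega_{<n})\to0$ for all $a\in\mathcal X$.
- (c) $M(\omega_n|\omega_{<n})/\mu(\omega_n|\omega_{<n})\to1$.
- (d) $\sum_aM(a|\omega_{<n})\to1$.
- (e) $M(\omega_{1:n})/\mu(\omega_{1:n})$ converges.
- (f) $\nu(\omega_{1:n})/\mu(\omega_{1:n})$ converges for every enumerable semimeasure $\nu$.

Condition (b) is the conclusion of Solomonoff's theorem, and (c) is that of Gács'. Condition (a) does not mention $M$, while (d) does not mention $\mu$.

The proof rests on two propositions. The first says that $m=M/\mu$ cannot oscillate in small steps only. The idea is to let one component of $M$ watch the rest. It holds its value while the rest declines, and drops abruptly when the rest falls through a threshold. At that step both parts move down, so neither can compensate for the other.

**Proposition 7 (Oscillation forces jumps).** Let $\omega$ be $\mu$-random, and suppose that $m(\omega_{1:n})$ does not converge. Then there is an $\eta>0$ such that, for infinitely many $n$,
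$$
\frac{M(\omega_n|\omega_{<n})}{\mu(\omega_n|\omega_{<n})}\le1-\eta
\qquad\text{and}\qquad
\sum_aM(a|\omega_{1:n})\le1-\eta .
$$

**Proof.** Choose positive rationals $p,q,\delta$ with
$$
\liminf_n m(\omega_{1:n})<p<q<q+\delta<\limsup_n m(\omega_{1:n}).
$$

We first define the map $\Phi$. Given an enumerable semimeasure $N$, let $e:=N/\mu$. Call $x\in S$ *high* if there is a $y\sqsubseteq x$ such that
$$
e(y)>q\qquad\text{and}\qquad e(z)>p\ \text{ for all }y\sqsubseteq z\sqsubseteq x .
$$
Call $x$ an *exit* if its parent is high but $x$ is not. High strings have $e>p$, the other strings have $e\le q$, and exits have $e\le p$. Put
$$
g(x):=\begin{cases}q&\text{if $x$ is high},\\ \tfrac12\big(q+e(x)\big)&\text{if $x$ is an exit},\\ e(x)&\text{otherwise.}\end{cases}
$$

The set of high strings is r.e. With $\bar e:=\min\{e,q\}$ we have
$$
g(x)=\max\Big\{\bar e(x),\ \ \tfrac12\big(q+\bar e(x)\big)\mathbf 1[\text{the parent of $x$ is high}],\ \ q\,\mathbf 1[x\text{ is high}]\Big\}.
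$$
So $g$ is enumerable, uniformly in a program for $N$, and $g\le q$.

If $x$ is high, then $\mathbf E_xg\le q=g(x)$. If $x$ is not high, then no child $xa$ is an exit, and $xa$ is high only if $e(xa)>q$. Hence $g(xa)\le e(xa)$, and
$$
\mathbf E_xg\le e(x)\le g(x)\qquad\text{if $x$ is not high.}\tag{2}
$$
Thus $g$ is a supermartingale, and $\Phi(N):=\mu g/q$ is an enumerable semimeasure.

Now take $N$ and $w<\delta$ from Lemma 4. For the corresponding $e$ and $g$ we have
$$
m=e+\frac wq\,g,\qquad\text{hence}\qquad m-\delta<e\le m .
$$
Along $\omega$, the function $e$ is therefore infinitely often above $q$ and infinitely often below $p$. So infinitely many prefixes of $\omega$ are exits.

Let $x=\omega_{1:n}$ be an exit, and put $\kappa:=w(q-p)/(2q)$. We have $e(\omega_{<n})>p\ge e(x)$ and $g(\omega_{<n})-g(x)\ge(q-p)/2$. Consequently
$$
m(\omega_{<n})-m(x)\ge\kappa .
$$
By (2) we also have $g(x)-\mathbf E_xg\ge(q-p)/2$. Since $\Delta_N\ge0$, this gives
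$$
\Delta_M(x)/\mu(x)\ge\kappa .
$$
The two quantities in the proposition are $m(x)/m(\omega_{<n})$ and $1-\Delta_M(x)/M(x)$. So $\eta:=\kappa/\sup_nm(\omega_{1:n})$ works. $\Box$

The second proposition says that oscillations of the components cannot cancel in the sum. It uses an observation familiar from Solovay reducibility [DH10]: from an approximation to the sum of two enumerable reals one can compute approximations to both. If $m$ converges, a single rational approximates the sum at all late times. The oscillations of any component then become effectively recognizable, and Doob's upcrossing argument yields a test.

**Proposition 8 (No cancellation).** Let $\omega$ be $\mu$-random, and suppose that $m(\omega_{1:n})$ converges. Then $\nu(\omega_{1:n})/\mu(\omega_{1:n})$ converges for every enumerable semimeasure $\nu$.

**Proof.** The supermartingale $g:=\nu/\mu$ is bounded along $\omega$. Suppose it does not converge. Choose positive rationals with
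$$
\liminf_ng(\omega_{1:n})<p<p+\delta<q<\limsup_ng(\omega_{1:n}),
$$
and let $r:=(p+\delta)/q<1$. By (1), $m=e+wg$ with $e$ enumerable and $w>0$ rational. Fix a rational $\theta$ and an $n_0$ such that
$$
\theta<m(\omega_{1:n})<\theta+w\delta\qquad\text{for all }n\ge n_0 .
$$
Define a partial recursive function on $S$ by $\tilde g(x):=g^s(x)$, where $s$ is the first stage with $e^s(x)+wg^s(x)>\theta$. For $x=\omega_{1:n}$ with $n\ge n_0$, such a stage exists, and $w(g(x)-g^s(x))\le m(x)-\theta<w\delta$. Thus
$$
\tilde g(\omega_{1:n})\le g(\omega_{1:n})<\tilde g(\omega_{1:n})+\delta\qquad(n\ge n_0).\tag{3}
$$

We construct uniformly r.e. prefix-free sets $V_k$, starting with $V_0:=\{\omega_{1:n_0}\}$. Call $x$ a *$k$-stop* if it extends some $y\in V_k$, if $\tilde g(x)<p$, and if $\tilde g(z)$ is defined and at least $p$ for all $y\sqsubseteq z\sqsubset x$. The $k$-stops form an r.e. prefix-free set.

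For each $k$-stop $x$, enumerate the effectively open set
$$
O_x:=\bigcup\{\Gamma_z: x\sqsubseteq z\in S,\ g(z)>q\}
$$
as a sequence of disjoint cylinders. Put the string defining a cylinder into $V_{k+1}$ once it is verified that this cylinder and its predecessors in the sequence have total measure less than $r\mu(x)$. By induction, the open set generated by $V_k$ has measure at most $r^k$.

Suppose $\omega$ has a prefix in $V_k$. This prefix has length at least $n_0$. By (3) and the choice of $p$, some prefix $x$ of $\omega$ is a $k$-stop, and $g(x)<p+\delta$. Ville's inequality gives $\mu(O_x)<r\mu(x)$, so all of $O_x$ is admitted. By the choice of $q$ we have $\omega\in O_x$. Hence $\omega$ has a prefix in $V_{k+1}$.

So $\omega$ has a prefix in every $V_k$, which contradicts its randomness. $\Box$

**Proof of Theorem 6.** We first show that steady sequences are random. Suppose that $\omega$ has all its prefixes in $S$ and is covered by a test $(U_i)$. Let $H_0:=\{\epsilon\}$. For each $x\in H_k\cap S$, find an $i$ with $2^{-i}<\mu(x)/2$. Enumerate into $H_{k+1}$ a prefix-free set of proper extensions of $x$ that generates $U_i\cap\Gamma_x$. The r.e. set $H:=\bigcup_kH_k$ contains infinitely many prefixes of $\omega$, and $R_H\le\frac12$ at each of them. So $\omega$ is not steady.

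Now let $\omega$ be $\mu$-random. Since $m$ stays between positive constants, (d) is equivalent to $\Delta_M/\mu\to0$ along $\omega$.

(b)$\Leftrightarrow$(d). One direction follows by summing over $a$. The other is Lemma 3.

(c)$\Rightarrow$(e) and (d)$\Rightarrow$(e) follow from Proposition 7.

(e)$\Rightarrow$(c). The ratio in (c) equals $m(\omega_{1:n})/m(\omega_{<n})$, and the limit of $m$ is positive.

(e)$\Rightarrow$(f) is Proposition 8.

(f)$\Rightarrow$(d). We show more generally that (f) implies
$$
\Delta_\nu(\omega_{1:n})/\mu(\omega_{1:n})\to0\quad\text{for every enumerable semimeasure }\nu.\tag{4}
$$
Let $\nu'(x):=\sum_a\nu(xa)$ for strings of even length, and $\nu'(x):=\nu(x)$ for strings of odd length. This function is enumerable. It is a semimeasure because $\nu'(x)\ge\sum_a\nu(xa)\ge\sum_a\nu'(xa)$. Both $\nu/\mu$ and $\nu'/\mu$ converge along $\omega$. They agree at odd lengths, so they have the same limit. Their difference at even lengths is $\Delta_\nu/\mu$, which proves (4) for even $n$. Exchanging the parities proves it for odd $n$.

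(f)$\Rightarrow$(a). Let the r.e. set $H$ contain infinitely many prefixes of $\omega$. Let $\nu(x)$ be the measure of the set of sequences in $\Gamma_x$ that have a prefix of length at least $\ell(x)$ in $H$. Then $\nu$ is an enumerable semimeasure, and $\nu(x)=\mu(x)$ for $x\in H$. By (f), $\nu/\mu\to1$ along $\omega$. Since $R_H=(\nu-\Delta_\nu)/\mu$, equation (4) gives $R_H(\omega_{1:n})\to1$.

(a)$\Rightarrow$(e). Suppose that $\liminf m<p<q<\limsup m$ along $\omega$, with $p,q$ rational. The r.e. set $H:=\{x\in S:m(x)>q\}$ contains infinitely many prefixes of $\omega$. By Ville's inequality, $R_H(\omega_{1:n})<p/q$ for infinitely many $n$. So $\omega$ is not steady. $\Box$

**Corollary 9 (Invariance).** Let $\omega$ be $\mu$-random. If one Solomonoff prior converges to $\mu$ on $\omega$ in sense (b) or (c), then every universal semimeasure does so in both senses. In particular, convergence does not depend on the universal machine.

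**Proof.** Conditions (d) and (f) hold. Let $M'$ be universal. Lemma 3 gives (b) for $M'$. By (f) and dominance, $M'/\mu$ has a positive limit along $\omega$, which gives (c) for $M'$. $\Box$

## 5 Non-Convergence and the Halting Problem

The counterexample of [HM04] is the binary expansion of an enumerable random real. Such a sequence computes $\emptyset'$, and the predictor of [HM04] errs on it at a non-vanishing fraction of all times. We show that both features are instances of a general connection.

**Theorem 10 (Errors and the halting problem).**

- (i) On every $\lambda$-random sequence that computes $\emptyset'$, every Solomonoff prior fails to converge to $\lambda$, both in difference and in ratio.
- (ii) Let $\mu$ be a computable measure, $\omega$ a $\mu$-random sequence, and $M'$ a universal semimeasure. If
$$
\liminf_{n\to\infty}\frac1n\sum_{t=1}^nh(M',\mu|\omega_{<t})>0,
$$
then $\omega$ computes $\emptyset'$.
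- (iii) For every computable measure $\mu$, some $\mu$-steady sequence is computable from $\emptyset'$.

Part (i) uses two published theorems about a $\lambda$-random sequence $\omega$. If all enumerable martingales converge along $\omega$, then every effectively closed set containing $\omega$ has density 1 at $\omega$ [MNZ16, Thms. 2.4 and 3.3]. All these sets have positive lower density at $\omega$ iff $\omega$ does not compute $\emptyset'$ [BHMN14].

The idea for (ii) is that $\omega$ can recognize a stage by which $M$ has settled, on average, along a long prefix. Any later stage reveals many gaps along this prefix and so exposes it as atypical. A later stage therefore cannot be the running time of a short program.

**Proof.** (i) By the two cited theorems, some enumerable martingale diverges along the sequence. After scaling, it violates condition (f) of Theorem 6.

(ii) Fix a Solomonoff prior $M$ with semimeasure approximations $M^s$. Put $m^s:=M^s/\mu$, $D:=\Delta_M/\mu$ and $D^s:=\Delta_{M^s}/\mu$. Since $M^s(xa)\le M(xa)$, we have
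$$
D^s\ge D-(m-m^s).\tag{5}
$$
By Lemma 3 there is an $\varepsilon>0$ with $\sum_{t=1}^nD(\omega_{<t})\ge2\varepsilon n$ for all large $n$.

The averages $B_n:=\frac1n\sum_{t=1}^nm(\omega_{<t})$ are bounded. Fix a rational $\theta$ with $\theta<\limsup B_n<\theta+\varepsilon$. Given $i$ and the oracle $\omega$, search for $n\ge4^i$ and $s$ such that
$$
\frac1n\sum_{t=1}^nm^s(\omega_{<t})>\theta .
$$
The search succeeds. Call its result $n(i),s(i)$. For large $i$ we have $B_{n(i)}<\theta+\varepsilon$, so (5) gives
$$
\sum_{t=1}^{n(i)}D^s(\omega_{<t})\ge\varepsilon\,n(i)\ge\varepsilon4^i\qquad\text{for all }s\ge s(i).\tag{6}
$$

Each function $F^s(x):=m^s(x)+\sum_{y\sqsubset x}D^s(y)$ is a supermartingale with $F^s(\epsilon)\le1$. It is computable on $S$, uniformly in $s$. For $i\in\emptyset'$, let $s_i$ be the stage at which $i$ is enumerated. Then
$$
F:=\sum_{i\in\emptyset'}2^{-i}F^{s_i}
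$$
is an enumerable supermartingale, so it is bounded along $\omega$. If $i\in\emptyset'$ is large and $s_i\ge s(i)$, then (6) gives $F(\omega_{1:n(i)})\ge\varepsilon2^i$. Hence $s_i<s(i)$ for all but finitely many $i\in\emptyset'$. Since $\omega$ computes $i\mapsto s(i)$, it computes $\emptyset'$.

(iii) Given $\omega_{<n}\in S$, use $\emptyset'$ to find a symbol $\omega_n$ with $\omega_{1:n}\in S$ and $m(\omega_{1:n})<m(\omega_{<n})+2^{-n}$. Such a symbol exists because $m$ is a supermartingale. The sequence $m(\omega_{1:n})+2^{-n}$ is decreasing, so $m$ is bounded and convergent along $\omega$. By Theorem 6, $\omega$ is steady. $\Box$

## 6 Machine Dependence of the Normalized Predictor

Solomonoff [Sol78] removed the gap by normalizing the posterior:
$$
\hat M(a|x):=\frac{M(xa)}{\sum_bM(xb)} .
$$
We show that the invariance of Corollary 9 does not survive this step. In this section $\mathcal X=\{0,1\}$ and $\mu=\lambda$, and $\bar a$ denotes $1-a$. We say that $\hat M$ converges on $\omega$ if $\hat M(0|\omega_{<n})\to\frac12$.

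**Theorem 11 (Normalization breaks invariance).**

- (i) A $\lambda$-random sequence is steady iff $\hat M$ converges on it for every Solomonoff prior $M$.
- (ii) There are a $\lambda$-random sequence $\alpha$ and Solomonoff priors $M'$ and $M''$ such that $\hat M'$ converges on $\alpha$ and $\hat M''$ does not.

For (ii) we need a random sequence that is not steady, but on which some normalized prior converges. Fix a Solomonoff prior $M$, and let $m=M/\lambda$. Given tolerances $T=(T_n)_{n\ge0}$, call $\alpha$ *$T$-admissible* if
$$
m(\alpha_{1:n}\alpha_{n+1})\le m(\alpha_{1:n}\bar\alpha_{n+1})+T_n\qquad\text{for all }n\ge0 .
$$
Along such a sequence $m$ may lose large bets, but it wins only small ones. Lemma 13 cancels the large bets by adding a mirror image of $m$, which wins whenever $m$ loses such a bet. The mirror image is a supermartingale only along admissible sequences, and Lemma 12 repairs it elsewhere. Lemma 14 provides an admissible sequence that is not steady.

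**Lemma 12 (Localization).** Let $f:\{0,1\}^*\to[0,\infty)$ be enumerable. There is an enumerable supermartingale $e$ with $e(\epsilon)=f(\epsilon)$ and the following property. If $f(y)>\mathbf E_yf$ for all $y\sqsubseteq x$, then $e(x0)=f(x0)$ and $e(x1)=f(x1)$.

**Proof.** Take non-negative approximations $f^s$. Call a stage $s$ *valid for $x$* if $f^s(y)\ge\mathbf E_yf^s$ for all $y\sqsubseteq x$. This is decidable. Put $e(\epsilon):=f(\epsilon)$ and
$$
e(xa):=\sup\{f^s(xa):s\text{ is valid for }x\},
$$
with $\sup\emptyset=0$. Then $e$ is enumerable.

The suprema defining $e(x0)$ and $e(x1)$ range over the same stages, and $f^s$ is non-decreasing in $s$. Hence
$$
\mathbf E_xe=\sup_{s\text{ valid for }x}\mathbf E_xf^s\le\sup_{s\text{ valid for }x}f^s(x)\le e(x).
$$
For $x\ne\epsilon$, the last step holds because a stage valid for $x$ is valid for the parent of $x$. Finally, if the strict inequalities hold for all $y\sqsubseteq x$, then all large stages are valid for $x$. $\Box$

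**Lemma 13 (Mirroring).** Let $2\ge T_0>T_1>\ldots>0$ be uniformly enumerable. There is a Solomonoff prior $M'$ such that
$$
\big|\hat M'(0|\alpha_{1:n})-\tfrac12\big|=O(T_n)
$$
for every $T$-admissible $\alpha$.

**Proof.** Let $f(\epsilon):=4$. For $\ell(x)=n$, let
$$
f(xa):=\operatorname{median}\big\{m(x\bar a),\ \ m(xa)+T_n,\ \ m(x\bar a)+2T_n\big\}.
$$
The median is continuous and non-decreasing in each argument, so $f$ is enumerable.

Let $u\ge v$ be the values of $m$ at the two children of $x$. If $u-v\le T_n$, the corresponding values of $f$ are $u+T_n$ and $v+T_n$. Otherwise they are $v+2T_n$ and $u$. In both cases
$$
\mathbf E_xf=\mathbf E_xm+T_n
\qquad\text{and}\qquad
\big|(m+f)(x0)-(m+f)(x1)\big|\le2T_n.\tag{7}
$$

Let $\alpha$ be admissible, and let $x=\alpha_{1:n}$ with $n\ge1$. Admissibility gives $f(x)\ge m(x)+T_{n-1}$. Hence
$$
f(x)>m(x)+T_n\ge\mathbf E_xf .
$$
Also $f(\epsilon)=4>3\ge\mathbf E_\epsilon f$. So the supermartingale $e$ of Lemma 12 agrees with $f$ at both children of every prefix of $\alpha$.

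Since $\lambda e/4$ is an enumerable semimeasure, $M':=(M+\lambda e)/5$ is a Solomonoff prior. By (7), for $x=\alpha_{1:n}$,
$$
\big|\hat M'(0|x)-\tfrac12\big|\le\frac{T_n}{m(x0)+m(x1)} .
$$
The denominator is bounded away from 0 because $M$ dominates $\lambda$. $\Box$

**Lemma 14 (An admissible sequence that is not steady).** There are uniformly enumerable tolerances $2=T_0>T_1>\ldots$ tending to 0, and a $T$-admissible $\lambda$-random sequence $\alpha$ that is not steady.

The sequence will have a majority of zeros in each block from a sparse list. The list has r.e. complement and is built with movable markers. Admissibility dictates a few of the bits, but the majority of a long block is insensitive to a few interventions, a fact familiar from collective coin flipping [LLS89].

**Proof.** *Blocks and parameters.* For $k\ge0$, block $k$ consists of the $2k+1$ positions $k^2+1,\ldots,(k+1)^2$. Put
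$$
c_j:=4-2^{-j},\qquad\gamma_j:=2^{-j-2},\qquad L_j:=2^{2j+8}.
$$
Let $U_j$ be the union of the cylinders $\Gamma_x$ with $m(x)>c_j$. Let $U_{j,k}$ be the union of those with $\ell(x)\le k$ whose stage-$k$ approximation satisfies $m^k(x)>c_j$. The clopen sets $U_{j,k}$ increase to $U_j$.

Call $k>j$ *late for $j$* if both of the following hold:

1. $\lambda(U_j\setminus U_{j,k})\le2^{-L_j-(j+1)^2}\gamma_j/8$.
2. With probability at least $\frac13$, a sequence of $2k+1$ fair bits contains at least $k+1+L_j$ zeros.

For each $j$, all sufficiently large $k$ are late. Not being late is an r.e. relation.

*The list of blocks.* Start with the set $\{0,1,2,\ldots\}$. At stage $s$, look for the least pair $j<k\le s$ of consecutive members for which $k$ has been seen not to be late for $j$. If there is such a pair, delete $k$. Let $A$ be the set of numbers that are never deleted.

We have $0\in A$. Once the first $r$ members have settled, the next member is deleted only finitely often, and its final value is late for its predecessor. Thus $A$ is infinite, its complement is r.e., and each member other than 0 is late for the preceding one.

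Let $j(n)$ be the largest $j\in A$ with $(j+1)^2\le n$, and let $j(0):=0$. Define
$$
T_n:=2^{-j(n)}+2^{-n}.
$$
Deletions can only lower the current value of $j(n)$, so the $T_n$ are uniformly enumerable. They decrease strictly from $T_0=2$ to 0.

*The extension step.* Let $j<k$ be consecutive members of $A$. Let $x$ have length $(j+1)^2$, with $m\le c_{j-1}$ on all its prefixes. We claim that $x$ has an extension $y$ of length $(k+1)^2$ such that

- all new steps are admissible,
- $m\le c_j$ on all prefixes of $y$, and
- block $k$ of $y$ has a majority of zeros.

We generate $y$ at random, tossing an independent fair coin for each new position. Call the current string $z$ *forced* if $|m(z0)-m(z1)|>2^{-j}$. At a forced string, ignore the coin and move to the child with the smaller value of $m$. At any other string, follow the coin. All these steps are admissible, since $T_n>2^{-j}$ for $(j+1)^2\le n<(k+1)^2$.

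Under this process $m$ is still a supermartingale, and every forced step lowers it by at least $2^{-j-1}$. So the expected number of forced steps is at most $2^{j+1}m(x)\le2^{j+3}$. By Markov's inequality,
$$
\mathbf P[\text{more than $L_j$ forced steps}]\le\gamma_j/8.\tag{8}
$$

Let $G$ be the event that $m\le c_j$ up to length $k^2$ and that the coins for block $k$ show at least $k+1+L_j$ zeros. By Ville's inequality, the first condition has probability at least $1-c_{j-1}/c_j\ge\gamma_j$. The second is independent of the first. Hence
$$
\mathbf P[G]\ge\gamma_j/3.\tag{9}
$$

Now consider an outcome $y$ with at most $L_j$ forced steps on which $m$ first exceeds $c_j$ inside block $k$. Its probability is at most $2^{L_j+(j+1)^2}\lambda(y)$, and $\Gamma_y\subseteq U_j\setminus U_{j,k}$. Since $k$ is late for $j$, these outcomes have total probability at most $\gamma_j/8$.

Together with (8) and (9), this shows that with positive probability $G$ occurs, at most $L_j$ steps are forced, and $m$ never exceeds $c_j$. Block $k$ of such a $y$ contains at least $k+1$ zeros. This proves the claim.

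*The sequence.* Start with $\alpha_1=0$. This step is admissible because $m(0)\le2=T_0$, and both $m(\epsilon)$ and $m(0)$ are at most $2=c_{-1}$. Since $c_j\le c_{k-1}$, the extension step can be repeated along $A$. The resulting sequence $\alpha$ is admissible. It is random because $m<4$ along it.

Let $H$ be the set of strings of square length in which every complete block with index in $A$ has a majority of zeros. This set is r.e.: for each block with a majority of ones, wait until its index is deleted. It contains $\alpha_{1:k^2}$ for every $k$. For $k\in A$, a further visit to $H$ requires a majority of zeros in block $k$, so $R_H(\alpha_{1:k^2})\le\frac12$. Hence $\alpha$ is not steady. $\Box$

**Proof of Theorem 11.** (i) On a steady sequence, Theorem 6(b) implies that every $\hat M$ converges.

Conversely, let $\omega$ be random but not steady. For a semimeasure $\nu$ put
$$
b_\nu(x):=\big(\nu(x0)-\nu(x1)\big)/\lambda(x).
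$$
For any Solomonoff prior $M$, the quantity $(M(x0)+M(x1))/\lambda(x)$ stays between positive constants along $\omega$. So $\hat M$ converges on $\omega$ iff $b_M\to0$ along $\omega$.

Fix $M$. By Theorem 6 there are a $\delta>0$ and a bit $a$ such that, for infinitely many $n$,
$$
\omega_n=a\qquad\text{and}\qquad\Delta_M(\omega_{1:n})\ge\delta\lambda(\omega_{1:n}).
$$
Let $\nu(x):=M(x0)+M(x1)$ if $x$ ends in $a$, and $\nu(x):=M(x)$ otherwise. As in the proof of (4), $\nu$ is an enumerable semimeasure. For the above $n$ we have $|b_\nu(\omega_{<n})-b_M(\omega_{<n})|\ge\delta/2$. Hence the normalizations of the two Solomonoff priors $M$ and $\frac12(M+\nu)$ cannot both converge on $\omega$.

(ii) Take $T$ and $\alpha$ from Lemma 14, and $M'$ from Lemma 13. Then $\hat M'$ converges on $\alpha$. Since $\alpha$ is random but not steady, part (i) provides $M''$. $\Box$

## 7 Conclusions

Among the Martin-Löf random sequences, Solomonoff's posterior converges exactly on the steady ones. This holds for every computable measure and every universal machine, and the modes of convergence due to Solomonoff and to Gács coincide. Failure is always visible in the predictions themselves, since it occurs iff the predicted probabilities do not asymptotically sum to 1.

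Normalization hides this deficit. It can restore convergence on a sequence that is not steady, but for the uniform measure any such gain is lost under a suitable change of machine.

Our negative results use the additive property (1). They do not describe the convergence set of a universal semimeasure that is not a mixture, beyond showing that it contains all steady sequences. We have also not determined whether finiteness of the total Hellinger error on a random sequence is machine independent, or on which random sequences at least one normalized prior converges.
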